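# On the feasible sets that admit a quasi-normal description, with exponential lower bounds for scaled stopping criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Schuverdt, Secchin and Silva proved that, at a non-isolated feasible point, quasi-normality is exactly the constraint qualification under which their scaled sequential optimality condition implies the Karush-Kuhn-Tucker (KKT) conditions. We determine how far this result can be extended by rewriting the constraints locally, in the same variables, with finitely many $C^1$ functions. A set has a quasi-normal description if, and only if, it has a description with an error bound and the limits of the faces of its normal cones satisfy a constant rank condition. Given the error bound, this condition is automatic in the plane, but it fails for four polynomial inequalities in $\mathbb R^3$. When it holds, $p$ inequalities with an error bound can be replaced by at most $p2^{p-1}$ quasi-normal ones. Exponential growth is unavoidable: we construct $14d+1$ inequalities with an error bound whose feasible set has quasi-normal descriptions, all with at least $d2^d$ constraints. For a second family, $2d+1$ polynomial constraints justify the non-scaled augmented Lagrangian criterion, while an error bound requires $2^d+2d$ constraints.

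**Keywords:** Nonlinear optimization, Quasi-normality, Error bounds, Scaled stopping criteria, Lower bounds.

## 1 Introduction

We are concerned with the problem

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

whose data are continuously differentiable on $\mathbb R^n$. Its feasible set is denoted by $S$, and its Lagrangian by $L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$.

A scaled stopping criterion tests whether $\nabla_xL(x^k,\lambda^k,\mu^k)/\delta_k$ is small, where $\delta_k=\|(1,\lambda^k,\mu^k)\|_\infty$. To justify this test in the safeguarded augmented Lagrangian method ALGENCAN [1], Andreani, Haeser, Schuverdt, Secchin and Silva [6] introduced the *Scaled-PAKKT* condition. It holds at $x^*\in S$ if the scaled gradient and the complementarity residual tend to zero along some sequence $x^k\to x^*$, and if, when $\delta_k$ is unbounded, each multiplier of the order of $\delta_k$ has the same strict sign as its constraint. By [6, Theorem 2], Scaled-PAKKT at $x^*$ implies KKT for every objective if, and only if,

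$$x^*\text{ is quasi-normal, or the gradients of }\pm h_i\text{ and of the active }g_j\text{ positively span }\mathbb R^n. \tag{1}$$

Later works obtained bounded multipliers under weaker constraint qualifications (CQs). Relaxed quasi-normality was introduced in [5]. For constraints with locally Lipschitz derivatives, it was shown in [4] to be equivalent to the error bound, and to be the weakest CQ that keeps the multipliers of the method bounded. See [10] for composite objectives.

These conditions depend on the functions $h$ and $g$, and a failure of (1) can often be repaired by describing $S$ differently.

**Definition 1.** *Let $S\subset\mathbb R^n$ be closed and $x^*\in S$. A* description *of $S$ at $x^*$ is a finite system of $C^1$ equalities and inequalities, in the variables $x$, whose solution set agrees with $S$ near $x^*$.*

The closest results we know of are those of Lu [11] and of Andreani, Haeser, Mito and Ramírez [2]. They rewrite the constraints so that the Mangasarian-Fromovitz CQ holds, assuming respectively the constant rank CQ and the constant rank of the subspace component (CRSC) condition of [7]. Those hypotheses are sufficient conditions on a given system. To our knowledge, the sets with a quasi-normal description have not been characterized, nor has the number of constraints they need been studied.

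In section 2 we introduce the limiting faces of a set. Section 3 uses them to characterize the sets for which some description satisfies (1). Section 4 proves two exponential lower bounds. The first shows that the size of our construction is optimal up to a constant factor in the exponent. The second applies even to the error bound, and hence to the theories in [4, 5]. Section 5 contains our conclusions.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $d_Z$ is the distance to $Z$, and $z_+$ is the positive part of $z$. The normal cone $N_S(y)$ is the polar of the Bouligand tangent cone to $S$ at $y$. A *face* of a convex cone $K$ is a non-empty convex subcone $F$ such that $u,v\in K$ and $u+v\in F$ imply $u,v\in F$. The dimension of a cone is that of its span. Limits of cones are taken in the Painlevé-Kuratowski sense. Standard facts on relative interiors and polyhedra can be found in [13].

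## 2 Error bounds and limiting faces

We discard the inequalities that are inactive at $x^*$ and split each equality into two inequalities. Neither operation affects the CQs below. A description is then a system $g_1,\dots,g_p\le0$ with $g(x^*)=0$. We write

$$I(y)=\{j\mid g_j(y)=0\},\qquad K_J(y)=\Big\{\sum_{j\in J}\mu_j\nabla g_j(y)\ \Big|\ \mu\ge0\Big\},\qquad K_\emptyset(y)=\{0\}.$$

A finite family of vectors is *positively dependent* if a non-trivial non-negative combination of them vanishes. A minimal such family is a *circuit*. We shall use the following fact.

**(C)** The linear dependences of a circuit are the multiples of one vector with positive entries. Hence, if linearly dependent families converge to a circuit, their suitably normalized dependences converge to that vector.

Indeed, subtracting a suitable multiple of any other dependence would produce a positive dependence with smaller support.

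**Definition 2.** *A description is* quasi-normal *(QN) at $x^*$ if there is no $J$ such that $\{\nabla g_j(x^*)\}_{j\in J}$ is positively dependent and $\min_{j\in J}g_j(x^k)>0$ along some sequence $x^k\to x^*$. It satisfies the* error bound *(EB) if, for some $\kappa>0$, we have $d_S(x)\le\kappa\|g(x)_+\|_\infty$ for all $x$ near $x^*$.*

We call $\{(x^k,\mu^k)\}$ a *PHR sequence* if $x^k\to x^*$ and $\mu^k=(\bar\mu^k+\rho_kg(x^k))_+$, with $\rho_k>0$ and $\bar\mu^k\ge0$ bounded. This is the form of the Powell-Hestenes-Rockafellar multipliers in ALGENCAN. The next lemma is essentially known [4, 12]. We include a proof for $C^1$ data.

**Lemma 1.** *If EB fails, then QN fails, and there is a PHR sequence such that $\nabla_xL(x^k,\mu^k)/\delta_k\to0$ for every objective.*

*Proof.* Let $r=\|g_+\|$, and take $y^k\to x^*$ with $d_S(y^k)>k\,r(y^k)$. Let $x^k$ minimize $r(x)+(2/k)\|x-y^k\|$ on the closed ball of center $y^k$ and radius $d_S(y^k)$. Then $\|x^k-y^k\|<d_S(y^k)/2$. Thus $x^k\notin S$, $x^k\to x^*$ and $\|\nabla r(x^k)\|\le2/k$.

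Since $\nabla r=\nabla g\,g_+/r$, the support of any limit point of $g(x^k)_+/r(x^k)$ violates QN. For $\mu^k=k\,g(x^k)_+/r(x^k)$, the gradient of the Lagrangian is bounded and $\delta_k\to\infty$. □

The following objects depend only on $S$.

**Definition 3.** *A* limiting face *of $S$ at $y\in S$ is a limit of faces of $N_S(y^k)$, where $y^k\to y$ in $S$. Constant sequences are allowed. The family of limiting faces at $y$ is denoted by $\mathcal F(y)$.*

Suppose that a description satisfies EB. Fix a closed ball $B$ centered at $x^*$ such that the description and the error bound are valid around $B$. For $J\subset\{1,\dots,p\}$, let $Y_J$ be the set of $y\in S\cap B$ for which $N_S(y)$ has a face $F$ with

$$J=\{j\in I(y)\mid\nabla g_j(y)\in F\}. \tag{2}$$

Let $Z_J$ be the closure of $Y_J$. Note that $J\subset I(y)$ for $y\in Z_J$.

**Lemma 2.** *Under EB, the following statements hold.*

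1. *For $y\in S\cap B$, we have $N_S(y)=K_{I(y)}(y)$, and each face $F$ of this cone equals $K_J(y)$, with $J$ given by (2).*
2. *For $y\in Z_J$, each $v\in K_J(y)$ equals $\sum_{j\in J}\mu_j\nabla g_j(y)$ for some $\mu\ge0$ with $\|\mu\|_1\le\kappa\|v\|$. The map $K_J$ is continuous on $Z_J$.*
3. *For $y\in S\cap\operatorname{int}B$, we have $\mathcal F(y)=\{K_J(y)\mid J\text{ such that }y\in Z_J\}$.*

*Proof.* We begin with a standard estimate. Let $y\in S\cap B$, $v\in N_S(y)$ and $u\in\mathbb R^n$, and let $y_t$ be a projection of $y+tu$ onto $S$. As $t\downarrow0$, the vectors $(y_t-y)/t$ are bounded and their limit points are tangent to $S$. Hence

$$\langle v,u\rangle\le\|v\|\limsup_{t\downarrow0}\frac{d_S(y+tu)}t\le\kappa\|v\|\max_{j\in I(y)}\langle\nabla g_j(y),u\rangle_+,$$

where an empty maximum is zero. By separation, $v=\sum_{j\in I(y)}\mu_j\nabla g_j(y)$ with $\mu\ge0$ and $\|\mu\|_1\le\kappa\|v\|$.

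Every active gradient belongs to $N_S(y)$. So, if $v$ lies in a face $F$, every term of this sum lies in $F$. This proves item 1, and the bound in item 2 for $y\in Y_J$.

Suppose that $y^k\to y$ and that this bound holds at each $y^k$. Taking limits of the coefficients shows that the outer limit of $K_J(y^k)$ lies in $K_J(y)$. Keeping the coefficients fixed shows that each vector of $K_J(y)$ is a limit of vectors of $K_J(y^k)$. Thus $K_J(y^k)\to K_J(y)$, and the bound passes to $y$. This proves item 2. Item 3 follows because there are finitely many sets $J$. □

## 3 Sets with a quasi-normal description

Quasi-normality is a condition on the signs of the constraints at infeasible points. We show that, up to the choice of a description, it is a rank condition along the feasible set.

**Definition 4.** *The set $S$ satisfies the* constant rank of limiting faces *(CRLF) condition at $x^*$ if the following holds. Whenever $y^k\to x^*$ in $S$, $F_i^k\in\mathcal F(y^k)$, $F_i^k\to F_i$ for $i=1,\dots,q$, and $F_1+\dots+F_q$ is a linear subspace, we have*

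$$\dim(F_1^k+\dots+F_q^k)=\dim(F_1+\dots+F_q)\quad\text{for all large }k.$$

The inequality "$\ge$" always holds for large $k$, since linear independence is an open condition. The next lemma adapts the idea behind the implication from constant positive linear dependence to CRSC in [7].

**Lemma 3.** *Suppose that a description is QN and that $K_J(x^*)$ is a subspace. If $y^k\to x^*$ and $J\subset I(y^k)$, then $\dim K_J(y^k)=\dim K_J(x^*)$ for all large $k$.*

*Proof.* Let $C\subset J$ index a circuit of gradients at $x^*$. If $\{\nabla g_j(y^k)\}_{j\in C}$ is linearly independent, then points arbitrarily close to $y^k$ violate all the constraints in $C$. By QN, this happens only for finitely many $k$. By (C), the dependence of the circuit is a limit of dependences at $y^k$.

Since $K_J(x^*)$ is a subspace, $\{\nabla g_j(x^*)\}_{j\in J}$ has a dependence with all entries positive. Its space of dependences is therefore spanned by the non-negative ones, and hence by those of its circuits. For large $k$, the space of dependences at $y^k$ thus has at least the same dimension. This gives "$\le$", and "$\ge$" holds by continuity. □

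**Theorem 1.** *For a closed set $S\subset\mathbb R^n$ and $x^*\in S$, the following statements are equivalent.*

*(a) Some description of $S$ at $x^*$ satisfies (1).*

*(b) Some description is QN.*

*(c) Some description satisfies EB, and $S$ satisfies CRLF at $x^*$.*

*If (c) holds for a description with $p$ inequalities, then (b) holds for one with at most $p2^{p-1}$ inequalities.*

*Proof.* Clearly (b) implies (a). Under the second alternative in (1), the point $x^*$ is isolated in $S$, and $x-x^*=0$ is a QN description. Thus (a) implies (b).

Assume (b). Then EB holds by Lemma 1. Consider sequences as in Definition 4. By Lemma 2, every subsequence has a further subsequence along which $F_i^k=K_{J_i}(y^k)$, with $J_i$ fixed and $y^k\in Z_{J_i}$. Then $F_i=K_{J_i}(x^*)$, and Lemma 3 with $J=\bigcup_iJ_i$ gives CRLF.

Now assume (c), and let $g$ be a description satisfying EB. We construct a QN description in five steps.

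*Step 1 (Generic combinations).* Let $\mathcal A=\{(J,j)\mid x^*\in Z_J,\ j\in J\}$, so that $|\mathcal A|\le p2^{p-1}$. For $a=(J,j)\in\mathcal A$, write $Z_a=Z_J$ and $K_a=K_J$, and set

$$G_a=g_j+\sum_{l\in J}c_{a,l}\,g_l,\qquad c_{a,l}>0.$$

Then $G_a\le0$ on $S\cap B$, $G_a=0$ on $Z_a$, and $\nabla G_a(y)\in\operatorname{ri}K_a(y)$. We choose the coefficients with two properties.

(i) If $x^*\in Z_J$ and $K_J(x^*)$ is a subspace, then the vectors $\nabla G_{(J,j)}(x^*)$, $j\in J$, positively span it.

(ii) If $D\subset\mathcal A\setminus\{a\}$ and $\nabla G_a(x^*)\in\operatorname{span}\{\nabla G_b(x^*)\mid b\in D\}$, then this span contains $K_a(x^*)$.

Property (i) holds for all sufficiently small coefficients. For (ii), fix the coefficients of the indices other than $a$. The vector $\nabla G_a(x^*)$ is an affine function of $(c_{a,l})_l$ that maps onto $\operatorname{span}K_a(x^*)$. For almost every $(c_{a,l})_l$, it avoids any given subspace that does not contain $K_a(x^*)$. By Fubini's theorem, (ii) holds for almost every choice of coefficients.

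*Step 2 (Circuits persist along the feasible set).* Let $C\subset\mathcal A$ index a circuit of the vectors $\nabla G_a(x^*)$, and put $Z_C=\bigcap_{a\in C}Z_a$. We claim that there is a constant $M$ such that, for every $y\in Z_C$ near $x^*$, some $\mu(y)$ satisfies

$$\sum_{a\in C}\mu_a(y)\nabla G_a(y)=0,\qquad\mu_a(y)\ge1,\qquad\|\mu(y)\|_1\le M. \tag{3}$$

Let $W=\sum_{a\in C}K_a(x^*)$. The dependence of the circuit expresses $0$ as a sum of relative interior points of these cones. Thus $0\in\operatorname{ri}W$, and $W$ is a subspace. Each vector of the circuit is in the span of the others, so (ii) shows that the circuit spans $W$. Hence $\dim W=|C|-1$.

By Lemma 2 and CRLF, $\sum_{a\in C}K_a(y)$ also has dimension $|C|-1$ for $y\in Z_C$ near $x^*$. The vectors $\nabla G_a(y)$, $a\in C$, are therefore linearly dependent, and (3) follows from (C).

*Step 3 (The new gradients generate the normal cones).* We claim that there is $\kappa'$ such that, for $y\in S$ near $x^*$, each $v\in N_S(y)$ can be written as

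$$v=\sum_{a:\ y\in Z_a}\mu_a\nabla G_a(y),\qquad\mu\ge0,\qquad\|\mu\|_1\le\kappa'\|v\|. \tag{4}$$

Otherwise, there are $y^k\to x^*$ in $S$ and unit vectors $v^k\in N_S(y^k)$ for which (4) fails with $\kappa'=k$. For large $k$, $y^k\in Z_J$ implies $x^*\in Z_J$.

The lineality space $\Lambda_k$ of $N_S(y^k)$ is a face. Along a subsequence, $\Lambda_k=K_J(y^k)$ with $J$ fixed and $y^k\in Y_J$. Its limit $K_J(x^*)$ is a subspace. For large $k$, the vectors $\nabla G_{(J,j)}(y^k)$, $j\in J$, positively span $\Lambda_k$. If not, some unit vector of $\Lambda_k$ would have a non-positive inner product with all of them, and a limit point would contradict (i).

The polyhedral cone $N_S(y^k)$ is the sum of $\Lambda_k$ and its faces of dimension $\dim\Lambda_k+1$. Each such face is generated by $\Lambda_k$ and any one of its relative interior points. Step 1 provides such a point of the form $\nabla G_a(y^k)$, with $y^k\in Z_a$. So these gradients generate $N_S(y^k)$.

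By Carathéodory's theorem, $v^k$ is a non-negative combination of linearly independent vectors $\nabla G_a(y^k)$, $a\in D$, with $y^k\in Z_a$. We may take $D$ fixed. The coefficients are unbounded, so normalizing them gives a positive dependence at $x^*$. Thus $D$ contains a circuit, and (3) contradicts the independence.

*Step 4 (A family of descriptions).* By [14, Chapter VI, Theorem 2], there is a continuous function $\Delta_a$, smooth with bounded gradient outside $Z_a$, such that $d_{Z_a}\le\Delta_a\le c\,d_{Z_a}$ for a constant $c$. Let $\theta$ be any non-decreasing $C^1$ function on $[0,\infty)$ with $\theta(0)=\theta'(0)=0$, and define

$$\tilde g_a=G_a-\theta\circ\Delta_a .$$

This function is $C^1$, and it has the same value and gradient as $G_a$ on $Z_a$. It is non-positive on $S\cap B$.

Let $x\notin S$ be near $x^*$, and let $y$ be a projection of $x$ onto $S$. Apply (4) to $v=x-y\in N_S(y)$ and take the inner product with $v$. This gives an index $a$ with $y\in Z_a$ and $\langle\nabla G_a(y),v\rangle\ge\|v\|/\kappa'$. By the continuity of $\nabla\tilde g_a$,

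$$\tilde g_a(x)\ge\|v\|/\kappa'-o(\|v\|)>0.$$

Thus $\tilde g\le0$ describes $S$ at $x^*$.

*Step 5 (The choice of $\theta$).* For a circuit $C$, let

$$m_C(x)=\max_{a\in C}d_{Z_a}(x),\qquad\psi_C(s)=\max\{d_{Z_C}(x)\mid x\in B,\ m_C(x)\le s\}.$$

By compactness, $\psi_C(s)\to0$ as $s\downarrow0$. Let $\omega$ be a bounded non-decreasing modulus of continuity for all the $\nabla G_a$ on $B$. Let $e(s)$ be the maximum of $M\omega(s+\psi_C(s))$ over all circuits, or zero if there are none. Set

$$b(s)=\int_1^2e(su)\,du,\qquad\theta(s)=\int_0^{2s}b(u)\,du.$$

The function $b$ is continuous and non-decreasing, with $b(0)=0$ and $b\ge e$. Hence $\theta$ is admissible in Step 4, and $\theta(s)\ge s\,e(s)$.

Suppose that $x$ is near $x^*$ and that $\tilde g_a(x)>0$ for all $a$ in a circuit $C$. Write $m=m_C(x)$. Let $y$ be a projection of $x$ onto $Z_C$, which is near $x^*$ because $x^*\in Z_C$. Put $G=\sum_{a\in C}\mu_a(y)G_a$. Since $\mu_a(y)\ge1$ and $G_a(x)>\theta(d_{Z_a}(x))$, we have $G(x)>\theta(m)$.

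On the other hand, there is $z\in S\cap B$ with $\|x-z\|\le m$, and $G(z)\le0$. The segment $[z,x]$ lies within distance $m+\psi_C(m)$ of $y$, where $\nabla G$ vanishes. Therefore

$$G(x)\le m\,M\omega(m+\psi_C(m))\le\theta(m),$$

a contradiction. Since every positively dependent family contains a circuit, $\tilde g$ is QN. □

We now find the smallest dimension in which EB covers more sets than QN.

**Corollary 1.** *If $S\subset\mathbb R^2$ has a description at $x^*$ satisfying EB, then it has a QN description.*

*Proof.* We verify CRLF. The cases in which $\sum_iF_i$ has dimension $0$ or $2$ are immediate. Suppose that it is a line $\mathbb R\nu$, while $\sum_iF_i^k$ has dimension $2$ along a subsequence. Since $\mathcal F(x^*)$ is finite, we may assume that the points $y^k$ are distinct.

By Lemma 2, $N_S(y^k)$ contains $\sum_iF_i^k$. So it is a two-dimensional convex cone containing vectors that tend to $\nu$ and to $-\nu$. It must then contain a unit vector $\eta\perp\nu$, which we may take to be independent of $k$.

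Lemma 2 and the mean value theorem also give the subsmoothness inequality of [8]:

$$\langle v,y'-y\rangle\le\|v\|\,o(\|y'-y\|)\qquad\text{for }v\in N_S(y),\text{ as }y,y'\to x^*\text{ in }S.$$

Let $u$ be a limit point of $(y^{k+1}-y^k)/\|y^{k+1}-y^k\|$. At $y^k$, this inequality gives $\langle\nu,u\rangle=0$ and $\langle\eta,u\rangle\le0$. At $y^{k+1}$, it gives $\langle\eta,u\rangle\ge0$. Thus $u=0$, a contradiction. □

**Example 1.** Consider the four polynomial inequalities

$$S=\{(t,w_1,w_2)\mid\ |w_1|\le t^2,\ \ |w_2|\le t^2(t^2-w_1)\}.$$

EB holds at the origin, as one sees by projecting first $w_1$ and then $w_2$ onto its interval. At $(t,t^2,0)$, with $t\ne0$ small, the active gradients are $(-2t^3,t^2,\pm1)$ and a positive multiple of their sum. The rays through $(-2t^3,t^2,\pm1)$ are therefore faces of the normal cone. Their sum has dimension $2$, but as $t\to0$ they converge to opposite rays, whose sum is a line.

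So CRLF fails. By Theorem 1 and [6, Theorem 2], *every* description of $S$ admits an objective for which the origin is a Scaled-PAKKT point but not a KKT point.

## 4 Lower bounds on the number of constraints

The construction in Theorem 1 uses separate constraints for different faces. The next result shows that they cannot always be shared.

**Theorem 2.** *For every $d\ge2$, there is a semialgebraic set $S\subset\mathbb R^{8d+1}$ with the following properties at the origin.*

1. *It has a description by $14d+1$ inequalities, with locally Lipschitz gradients, that satisfies EB.*
2. *It has a QN description.*
3. *Every description satisfying (1) has at least $d2^d$ constraints, where an equality counts as one constraint.*

*Proof.* *Construction.* Let $e_1,\dots,e_d,e_1',\dots,e_d'$ be the canonical basis of $\mathbb R^{2d}$, with coordinates $\alpha_i,\alpha_i'$ and indices modulo $d$. Let $a_1(\tau),\dots,a_{6d}(\tau)$ be the vectors

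$$e_i,\quad e_i',\quad e_i-e_i',\quad e_i+e_i',\quad e_{i+1}+\tau e_i,\quad e_{i+1}'+\tau e_i\qquad(i=1,\dots,d).$$

We use three kinds of subspaces, each with a basis taken from this list:

- the $2^d$ spaces $V_s$, each spanned by one vector from every pair $\{e_i,e_i'\}$;
- the hyperplanes $H_i=\{\alpha_i+\alpha_i'=0\}$, spanned by $e_i-e_i'$ and the $e_l,e_l'$ with $l\ne i$;
- the hyperplanes $H_i'(\tau)=\{\alpha_i-\alpha_i'=\tau(\alpha_{i+1}+\alpha_{i+1}')\}$, spanned by $e_i+e_i'$, $e_{i+1}+\tau e_i$, $e_{i+1}'+\tau e_i$ and the $e_l,e_l'$ with $l\ne i,i+1$.

Let $\mathcal P$ be the family of index sets $P\subset\{1,\dots,6d\}$ of these bases, and let $E_P(\tau)$ be the corresponding subspaces. For small $\tau$, the hyperplanes are distinct and none contains a space $V_s$. So a sum of spaces $E_P(\tau)$ is a sum of spaces $V_s$, a single hyperplane, or $\mathbb R^{2d}$. In every case its dimension is constant for $\tau$ near $0$.

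Choose $q_0,\dots,q_{2d}$ that positively span $\mathbb R^{2d}$. This is an open condition, so we may also require general position:

$$\dim\big(E+\operatorname{span}\{q_j\mid j\in D\}\big)=\min\{2d,\ \dim E+|D|\} \tag{5}$$

for every $D$ and every sum $E$ of spaces $E_P(0)$. The set $Q=\{w\mid\langle q_j,w\rangle\le1\ \forall j\}$ is bounded. After scaling the $q_j$, we have $|\langle a_l(\tau),w\rangle|<1$ for $w\in Q$ and $|\tau|\le1$.

For $P\in\mathcal P$, let $O_P\subset\mathbb R^{6d}$ be the open orthant where $t_l<0$ for $l\in P$ and $t_l>0$ for $l\notin P$. Set $\beta(t)=\prod_lt_l^2$ on these orthants and $\beta(t)=0$ elsewhere. This function has a locally Lipschitz gradient. We define $S$ as the set of $(\tau,t,w)$ such that

$$\pm\langle a_l(\tau),w\rangle\le(t_l)_+^2,\qquad l=1,\dots,6d, \tag{6a}$$

$$\langle q_j,w\rangle\le\beta(t),\qquad j=0,\dots,2d. \tag{6b}$$

We work near the origin. If $\beta(t)=0$, the only feasible $w$ is $0$. If $t\in O_P$, then $\beta(t)\le t_l^2$ for all $l$. So (6b) implies that the constraints (6a) with $l\notin P$ hold strictly, and the feasible $w$ form the set $\beta(t)Q\cap E_P(\tau)^\perp$. We identify $\mathbb R^{2d}$ with $\{0\}\times\{0\}\times\mathbb R^{2d}$.

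*Item 1.* Let $r$ be the largest violation at $(\tau,t,w)$. If $\beta(t)=0$, then $w\in rQ$, so $\|w\|=O(r)$. If $t\in O_P$, the projection $w'$ of $w$ onto $E_P(\tau)^\perp$ satisfies $\|w-w'\|=O(r)$. Hence $w'\in(\beta+cr)Q$ for a uniform constant $c$. The vector $\beta w'/(\beta+cr)$ is feasible and lies within $O(r)$ of $w$. This proves EB.

*Item 2.* We verify CRLF, applying Lemma 2 to (6). Every face contains the lineality space of its cone. So an index set given by (2) either contains all of (6b), or consists of the pairs (6a) with $l$ in one $P\in\mathcal P$ and some of the constraints (6b).

Take sequences as in Definition 4, with $y^k=(\tau_k,t^k,w^k)$. Along a subsequence, $\sum_iF_i^k=K_J(y^k)$ and $\sum_iF_i=K_J(0)$, where $J\subset I(y^k)$ is a fixed union of such index sets. It suffices to treat two cases.

Suppose that $\beta(t^k)=0$ for all $k$. Then $w^k=0$ and all active gradients lie in $\mathbb R^{2d}$. If $J$ contains all of (6b), then $K_J(y^k)=K_J(0)=\mathbb R^{2d}$. Otherwise,

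$$K_J(y^k)=E(\tau_k)+\operatorname{cone}\{q_j\mid j\in D\},$$

where $E(\tau)$ is a sum of spaces $E_P(\tau)$. Since $\dim E(\tau)$ is constant, (5) gives $\dim K_J(y^k)\le\dim K_J(0)$.

Suppose instead that $t^k\in O_P$ for all $k$. A limit point of $w^k/\beta(t^k)\in Q$ is orthogonal to $E_P(0)$, and has inner product $1$ with each $q_j$ that occurs in $J$. Since $K_J(0)$ is a subspace, no $q_j$ occurs. Both dimensions then equal $|P|$.

Thus CRLF holds, and Theorem 1 gives item 2.

*Item 3.* Let $g$ be a description satisfying (1), with its equalities split. The origin is not isolated in $S$, so $g$ is QN. From now on, $K_J$ and $Z_J$ refer to $g$.

For $t\in O_P$, the set $S$ coincides near $(\tau,t,0)$ with the manifold $w\perp E_P(\tau)$, whose normal space at that point is $E_P(\tau)$. Letting $t\to0$ gives $E_P(\tau)\in\mathcal F((\tau,0,0))$.

Take $y^k=(\tau_k,0,0)$, with $0\ne\tau_k\to0$, and fix $s$. By Lemma 2, along a subsequence there are fixed sets $J,J_i,J_i'\subset I(y^k)$ with

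$$K_J(y^k)=V_s,\qquad K_{J_i}(y^k)=H_i,\qquad K_{J_i'}(y^k)=H_i'(\tau_k),$$

and the same identities hold at the origin with $\tau=0$.

Let $j\in J$, and suppose that the coordinates $\alpha_i,\alpha_i'$ of $\nabla g_j(0)$ both vanish for some $i$. Then $\nabla g_j(0)\in H_i\cap H_i'(0)$. Lemma 3, applied to $J_i\cup\{j\}$ and to $J_i'\cup\{j\}$, yields

$$\nabla g_j(y^k)\in V_s\cap H_i\cap H_i'(\tau_k)\qquad\text{for large }k.$$

A vector of $V_s\cap H_i$ has $\alpha_i=\alpha_i'=0$. If it also lies in $H_i'(\tau_k)$, then $\alpha_{i+1}+\alpha_{i+1}'=0$, and so $\alpha_{i+1}=\alpha_{i+1}'=0$. In the limit, the same holds for $\nabla g_j(0)$. Repeating the argument around the cycle gives $\nabla g_j(0)=0$.

Hence every non-zero $\nabla g_j(0)$ with $j\in J$ has a non-zero coefficient on each of the $d$ basis vectors of $V_s$. In particular, it lies in no other space $V_{s'}$. These gradients span $V_s$, so $d$ of them are linearly independent. Altogether we obtain $d2^d$ pairwise non-parallel gradients, which come from distinct constraints of the unsplit system. □

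Replacing QN by EB avoids the obstruction in Theorem 2. By Lemma 1, however, the scaled residual carries no information once EB fails. The last result shows that EB can itself be exponentially more expensive than what the non-scaled criterion needs. Item 1 follows the approach of [3], which exploits the exact form of the PHR multipliers.

**Theorem 3.** *For $d\ge2$, let $S\subset\mathbb R\times\mathbb R^d$ be defined by the $2d+1$ inequalities*

$$\pm w_i-t^2\le0\quad(i=1,\dots,d),\qquad g_0(t,w):=\|w\|^2-(d-t^2)t^4\le0,$$

*and let $x^*=0$.*

1. *For this description and any objective, if a PHR sequence satisfies $\nabla_xL(x^k,\mu^k)\to0$, then the origin is a KKT point.*
2. *The least number of constraints in a description satisfying EB is $2^d+2d$, and it is attained by a QN description.*
3. *For every description with fewer constraints, and $f(t,w)=t$, some PHR sequence satisfies $\nabla_xL(x^k,\mu^k)/\delta_k\to0$, although the origin is not a KKT point.*

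*Proof.* We assume $|t|<1$ throughout.

*Item 1.* The gradients at the origin positively span $\{0\}\times\mathbb R^d$, so we must show that $\partial_tf(0)=0$. Let $v=(v_t,v_w)$ be a non-negative combination of the gradients of the constraints violated at $(t,w)$. Let $\mu_0$ be the weight of $g_0$, and $\sigma$ the sum of the other weights.

All contributions to the $i$-th entry of $v_w$ have the sign of $w_i$. Also, $g_0>0$ implies $\|w\|_1\ge t^2$. Hence

$$\|v_w\|_1\ge2\mu_0t^2+\sigma,\qquad|v_t|\le4d|t|^3\mu_0+2|t|\sigma\le2d|t|\,\|v_w\|_1.$$

For a PHR sequence, $\mu^k-\rho_kg(x^k)_+$ is bounded. Since $\nabla_xL\to0$, the vector $v^k=\rho_k\nabla g(x^k)g(x^k)_+$ is bounded, and so $v_t^k\to0$. The bounded part of $\mu^k$ also contributes $o(1)$ to $\partial_tL$. Thus $\partial_tf(0)=0$.

*Item 2.* For $t\ne0$, exactly one constraint is active at $(t,\pm t^2e_i)$. The same is true at $(t,\,t^2\sqrt{1-t^2/d}\;s)$, for $s\in\{-1,1\}^d$. As $t\to0$, the normal cones at these points converge to the $2d+2^d$ distinct rays through $(0,\pm e_i)$ and $(0,s)$.

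By Lemma 2, in any description satisfying EB, each of these rays contains a non-zero gradient at the origin. Equalities have zero gradient there, because the points $(t,0)$, $t\neq0$, are interior to $S$. This proves the lower bound.

For the upper bound, take a $C^1$ function $\chi$ on $[0,\infty)$ with $0\le\chi(r)\le\min\{r,2\}$, such that $\chi(r)=r$ on $[0,1]$ and $\chi$ is constant on $[2,\infty)$. For $s\in\{-1,1\}^d$, put $z=t^2s-w$ and

$$g_s=t^4-2\langle s,z\rangle+t^6\chi(\|z\|^2/t^8),$$

where the last term is zero for $t=0$. Where $\chi'\ne0$, we have $\|z\|\le\sqrt2\,t^4$. So the gradient of the last term is $O(t^2)$, and $g_s$ is $C^1$.

For $t\ne0$,

$$g_0/t^2=t^4-2\langle s,z\rangle+\|z\|^2/t^2\ge g_s.$$

Conversely, suppose that $\|w\|_\infty\le t^2$ and $g_0>0$, and choose $s$ with $s_iw_i\ge0$ for all $i$. Then $0\le s_iz_i\le t^2$, so $\|z\|^2\le t^2\langle s,z\rangle$. It follows that $\|z\|\le\langle s,z\rangle<t^4$, and therefore $g_s=g_0/t^2>0$.

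Thus we may replace $g_0$ by the $2^d$ functions $g_s$. Every constraint $\varphi$ of the resulting description satisfies $\varphi(x)\le\langle\nabla\varphi(0),x\rangle$. For $g_s$, this follows from $2dt^2-t^4-2t^6\ge0$. Constraints with positively dependent gradients at the origin therefore cannot all be violated at the same point, which proves QN.

*Item 3.* The sequence is given by item 2 and Lemma 1. The origin is not a KKT point because $(t,0)\in S$ for all small $t$ of either sign. □

The model in [6] also allows an abstract closed convex constraint $x\in X$. This does not affect Example 1 or the lower bounds in Theorems 2 and 3. In each case, the origin is interior to the convex hull of $S\cap U$ for every neighborhood $U$ of the origin. It is thus interior to any admissible $X$, which then plays no role near the origin.

## 5 Conclusions

After a local $C^1$ rewriting of the constraints, the Scaled-PAKKT theory of [6] for (NLP) applies exactly to the sets that have an error bound description and satisfy CRLF. In the plane, quasi-normality and the error bound cover the same sets. From dimension three on, the error bound covers strictly more. Where both apply, the worst-case number of constraints needed to pass from $p$ inequalities with an error bound to a quasi-normal description is $2^{\Theta(p)}$. A second exponential gap separates the error bound from what suffices for the non-scaled criterion.

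These results are local, and the descriptions built in Theorem 1 are only guaranteed to be $C^1$. We have not considered reformulations with additional variables, such as the parametrizations studied in [9].

## References

[1] Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM Journal on Optimization **18**(4), 1286–1309 (2007)

[2] Andreani, R., Haeser, G., Mito, L.M., Ramírez, H.: A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881 (2023)

[3] Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Optimization Online (2020)

[4] Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)

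[5] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D.: A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. Optimization Online (2024)

[6] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D., Silva, P.J.S.: On scaled stopping criteria for a safeguarded augmented Lagrangian method with theoretical guarantees. Manuscript of August 26, 2020

[7] Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM Journal on Optimization **22**(3), 1109–1135 (2012)

[8] Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Transactions of the American Mathematical Society **357**(4), 1275–1301 (2005)

[9] Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Mathematical Programming **209**, 63–111 (2025)

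[10] Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)

[11] Lu, S.: Implications of the constant rank constraint qualification. Mathematical Programming **126**, 365–392 (2011)

[12] Minchenko, L., Tarakanov, A.: On error bounds for quasinormal programs. Journal of Optimization Theory and Applications **148**, 571–579 (2011)

[13] Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

[14] Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
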